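# Subspace-Aware Sparse Autoencoders Recover Features in Noisy Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace-Aware Sparse Autoencoders (SASA) are designed to hold each multi-dimensional feature of a language model in one block of latents. Dalili and Mahdavi proved that the SASA objective achieves this for a single noiseless feature that is uniform on a sphere, and left superposed inputs open. We prove recovery under superposition. Each input is a noisy sum of about $s$ out of $F$ independent, centered features, which may differ in dimension, frequency and covariance. For random feature subspaces in $\mathbb R^d$, suppose that $s/F$, $s\log(F/s)/d$ and the noise level are below a small constant. Then, for a penalty of order $s/F$, every near-minimizer of the population objective stores almost every feature in a single block, and its learned Top-$s$ gate selects almost all of the correct blocks. The guarantee is uniform over all widths $K\ge F$, and the dependence of $d$ on $s$ and $F$ is optimal up to a constant factor. It also holds for deterministic incoherent subspaces with a bounded frame constant. For a single feature, we determine exactly which distributions force all global minimizers to use one block.

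## 1 Introduction

Mechanistic interpretability tries to describe the activations of a language model in terms of features that can be studied one at a time. Sparse autoencoders usually give each feature one direction. Some features, such as days and months, occupy several dimensions [2], and vector dictionaries spread them over many latents [3]. Dalili and Mahdavi [1] responded with SASA, which gates whole blocks of latents and penalizes the nuclear norm of each block.

Their recovery theorem [1, Theorem 3] concerns a Top-1 gate and inputs that are uniform on a sphere in one subspace. It shows that every global minimizer uses one block, whose map spans that subspace. In this setting there is no interference, and no feature competes with another for the gate. They name recovery with learned routing of noisy superpositions as an open direction [1, Sections 4 and 7].

Superposition raises three difficulties. Several blocks are active together, so the objective no longer separates over blocks. The features may be overcomplete, so a linear encoder cannot remove their interference. Finally, a wide model can devote blocks to combinations of features, or use large weights that cancel.

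**Contributions.**

- We show that a single feature with an arbitrary distribution occupies one block at every global minimizer if and only if it is not supported on two orthogonal subspaces (Theorem 1). This contains [1, Theorem 3] and doubles its range of penalties, which is then sharp.
- We prove approximate recovery of both the block maps and the routing under noisy, overcomplete superposition, at every width $K\ge F$ (Theorem 2). This is our main result. It uses the objective and gate of [1] unchanged, with no constraint on the learned weights.
- We show that the dimension $d\asymp s\log(F/s)$ in Theorem 2 is necessary (Proposition 1).

**Roadmap.** Section 2 sets up the model. Sections 3, 4 and 5 present the three results in order, and Section 6 discusses their limits. Related work and all proofs are in the appendices.

## 2 Problem Formulation and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Feature $i\in[F]$ has an orthonormal basis $V_i\in\mathbb R^{d\times d_i}$. We set $V_J=[V_i]_{i\in J}$, $V=V_{[F]}$ and $\mu=\max_{i\ne j}\|V_i^\top V_j\|$. Scalar functions act on symmetric matrices through their eigenvalues.

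**Subspace-aware sparse autoencoders.** SASA has $K$ blocks, with encoders $E_k\in\mathbb R^{r\times d}$, decoders $D_k\in\mathbb R^{d\times r}$ and maps $W_k=D_kE_k$. The gate $T=T(h)$ consists of the $s$ indices with largest $\|E_kh\|$. Ties are broken by a fixed rule. The population objective is
$$
R(E,D)=\mathbb E\Big\|h-\sum_{k\in T}W_kh\Big\|^2+2\lambda\sum_{k=1}^K\|W_k\|_* ,
$$
so the penalty called $\lambda_{\rm dim}$ in [1] equals $2\lambda$. Optimal values will be expressed through the increasing concave function
$$
\phi(m)=\begin{cases}m,&0\le m\le\lambda,\\ 2\lambda-\lambda^2/m,&m\ge\lambda.\end{cases}
$$

**Irreducible features.** Some distributions should count as two features. The following is an orthogonal version of the mixture criterion of Engels et al. [2].

**Definition 1 (Irreducibility).** An almost surely nonzero random vector $x$ is *reducible* if, for some subspace $\mathcal U$, the probabilities of $x\in\mathcal U$ and $x\in\mathcal U^\perp$ are positive and sum to one. Otherwise it is *irreducible*. It is *$\gamma$-irreducible* if, for an independent copy $x'$ and every measurable $f$ with values in $[0,1]$,
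$$
\mathbb E\big[\langle x,x'\rangle^2f(x)(1-f(x'))\big]\ge\gamma\,\mathbb Ef(x)\,\big(1-\mathbb Ef(x)\big).
$$

Spheres, ellipses and the vertex sets of regular polygons with at least five sides are irreducible. The vertex set of a square is reducible. Under the bounds in item 2 below, every irreducible law is $\gamma$-irreducible for some $\gamma>0$ (Lemma 3).

**Superposition model.** We use a probabilistic version of the model in [1]. Fix $\kappa\ge1$, and let $\delta>0$ be small. Put $p=s/F$ and $\ell=\log(1/p)$.

**Hypothesis 1.** The input is $h=\sum_iV_iz_i+\xi=Vz+\xi$, where $z_i=x_i\mathbf 1\{i\in S\}$, and the following hold.

1. **(Sparsity)** $p\le\delta$, and $S$ is the set of values of $s$ i.i.d. draws $i_1,\dots,i_s$ from $[F]$. Each value has probability between $1/(\kappa F)$ and $\kappa/F$.
2. **(Features)** The vectors $x_i\in\mathbb R^{d_i}$, with $d_i\le r$, are independent of each other and of the draws. They are centered and $\kappa^{-1}$-irreducible, with $\kappa^{-1}\le\|x_i\|^2\le1$ and $\mathbb Ex_ix_i^\top\succeq\kappa^{-1}I$.
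3. **(Noise)** $\mathbb E\|\xi\|^2\le\delta s$, and $\|w^\top\xi\|_{L^{2\ell+2}}^2\le\delta$ for every unit vector $w$.

The noise may depend on $V$ and $z$. For example, any noise with $\|\xi\|^2\le\delta$ is allowed.

**Assumption 1 (Geometry).** One of the following holds.

- **(a)** The subspaces are deterministic, with $\mu^2\le\delta$ and $\|V\|^2\le\kappa$.
- **(b)** The $V_i$ are independent uniformly random orthonormal frames, independent of $z$, and $s\log(F/s)\le\delta d$.

In case (b), $V$ is drawn once and $R$ is an expectation with $V$ fixed. This case allows $F$ to be exponential in $d/s$. Neither case requires $s\mu<1$, and both allow $s$ proportional to $d$.

## 3 On the Necessity of Irreducibility

We begin with one feature and a Top-1 gate. The gate divides the second moment $M=\mathbb Ehh^\top$ into parts $M_k=\mathbb E[hh^\top\mathbf 1\{T=\{k\}\}]$, as in [1]. The least possible cost of block $k$ is $\operatorname{tr}\phi(M_k)$. Rotfel'd's inequality [4] shows that dividing $M$ cannot lower the total cost. We add a remainder proportional to $\sum_{k\ne l}\operatorname{tr}(M_kM_l)$, which vanishes only when the parts have orthogonal ranges.

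**Theorem 1 (Block recovery for an arbitrary feature).** *Let $h$ be square integrable and almost surely nonzero. Let $M=\mathbb Ehh^\top$ have range $\mathcal V$, with $\dim\mathcal V\le r$, and smallest nonzero eigenvalue $m_0$. Take $s=1$, $K\ge2$ and $0<\lambda<m_0$. Then $\min R=\operatorname{tr}\phi(M)$, and:*

1. *If $h$ is irreducible, every global minimizer selects one block $k^\star$ almost surely. Its map is $W_{k^\star}=P_{\mathcal V}-\lambda M^+$, and all other maps vanish.*
2. *If $h$ is reducible, some global minimizer selects two different blocks with positive probability.*

Here $P_{\mathcal V}$ is the orthogonal projector and $M^+$ is the pseudoinverse. For the sphere of radius $t$ in dimension $d_i$, the theorem covers $\lambda_{\rm dim}<2t^2/d_i$, whereas [1] covers $\lambda_{\rm dim}<t^2/d_i$. Once $\lambda\ge m_0$, the proof gives a global minimizer of rank less than $\dim\mathcal V$, so the range cannot be extended.

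## 4 Block Recovery under Superposition

Theorem 1 suggests which map each feature should receive. Define
$$
M_i=\mathbb Ez_iz_i^\top,\qquad A_i=I-\lambda M_i^{-1},\qquad R^\star=\sum_{i=1}^F\operatorname{tr}\phi(M_i).
$$

**Theorem 2 (Block recovery under superposition).** *Fix $\kappa\ge1$, $r\ge1$ and $\theta>0$. There are $C,\delta_0>0$, depending only on these numbers, with the following property. Let Hypothesis 1 and Assumption 1 hold with $\delta\le\delta_0$, and let*
$$
\theta p\le\lambda\le\frac1{6\kappa}\min_i\sigma_{\min}(M_i).\tag{1}
$$
*In case (b), exclude a set of matrices $V$ of probability at most $6e^{-\delta d}$. Put $\varepsilon=C\delta^{1/512}$. Then, for every $K\ge F$,*
$$
R^\star-\varepsilon s\le\inf R<R^\star+\delta^{1/32}s .
$$
*For every $(E,D)$ with $R(E,D)\le R^\star+\delta^{1/32}s$, and so for every global minimizer, there are disjoint sets $J_1,\dots,J_K\subseteq[F]$ such that:*

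1. ***(Assignment)*** *The sets contain all but at most $\varepsilon F$ features, and $\sum_{i\in J_k}d_i\le r$ for every $k$.*
2. ***(Block maps)*** $\displaystyle\sum_{k=1}^K\Big\|W_k-\sum_{i\in J_k}V_iA_iV_i^\top\Big\|_*\le\varepsilon F.$
3. ***(Routing)*** $\mathbb E\,\#\{k\in T(h):|J_k\cap S|=1\}\ge(1-\varepsilon)s.$

The interval (1) is nonempty when $\theta\le1/(12\kappa^3)$. The sum in item 2 includes the unassigned blocks, so their total nuclear norm is small however many there are. Since $|S|\le s=|T|$, item 3 matches selected blocks with active features one to one, with at most $\varepsilon s$ expected exceptions on each side. If $r<2\min_id_i$, every nonempty $J_k$ is a single feature.

**Outline of the proof.** We freeze the gate and rewrite the nuclear norm as weight decay. Choosing the decoder then becomes a ridge regression. For random subspaces, we show that this regression is no easier, up to a small error, than it would be with orthogonal features. The comparison holds simultaneously for all sparse codes, which removes the dependence on $K$ and on the overcompleteness.

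Each encoder block responds strongly to only a few features. A test vector that depends on the routing then bounds the objective below by $F$ single-feature costs. Giving two active blocks to one feature deprives another feature of a block, and (1) makes this trade unprofitable. The remainder from Section 3 forces most features to keep the same block across inputs. Two further uses of the regression comparison identify the encoder and the decoder.

**Remark 1 (Merging and the gate budget).** Take orthogonal, noiseless features. If $d_i+d_j\le r$, features $i$ and $j$ can share a block while the objective stays equal to $R^\star$. The sets $J_k$ therefore cannot be replaced by single features in general. If all $d_i\ge2$, $K\ge2F$ and the gate keeps $2s$ blocks, every feature can be divided between two blocks along eigenvectors of $M_i$, again at value $R^\star$. The gate budget must therefore be tied to the true sparsity. Both effects have been observed in a related architecture [5].

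## 5 Dimension Complexity Analysis

Correct routing reveals most of $S$, and a noisy input carries a limited amount of information. A standard argument from approximate support recovery [6] turns this into a lower bound on $d$.

**Proposition 1.** *Assume items 1 and 2 of Hypothesis 1. Let $V$ be any collection of orthonormal frames, and let $\xi\sim\mathcal N(0,\frac{\delta s}{d}I)$ be independent of the draws and features. If some SASA satisfies items 1 and 3 of Theorem 2 with $\varepsilon\le1/2$, then*
$$
d\,\log(1+1/\delta)\ge s\log\frac{F}{4\kappa rs}.
$$

This noise satisfies Hypothesis 1 when $s\log(F/s)\le\delta d$ and $\delta\le1/4$. For fixed small $\delta$, the dimension needed for recovery therefore has order exactly $s\log(F/s)$.

## 6 Conclusion & Discussion

The SASA objective recovers multi-dimensional features from noisy superpositions, and its linear encoder routes them correctly, in the smallest possible order of dimension. Extra width does not cause splitting at the optimum.

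Theorem 2 is approximate: it allows a small fraction of features and routing decisions to be wrong. We have not optimized its exponent, and it gives no useful numerical bound at practical sizes. It assumes independent centered features, and its deterministic case needs a bounded frame constant. Like [1, Theorem 3], it concerns the population objective. Finite samples and the behavior of gradient descent remain open.

## References

[1] S. A. Dalili and M. Mahdavi. Subspace-aware sparse autoencoders for effective mechanistic interpretability. arXiv:2606.06333, 2026.

[2] J. Engels et al. Not all language model features are one-dimensionally linear. ICLR, 2025.

[3] U. Bhalla et al. Do sparse autoencoders capture concept manifolds? arXiv:2604.28119, 2026.

[4] S. Yu. Rotfel'd. The singular numbers of the sum of completely continuous operators. *Topics in Mathematical Physics* 3, 1969.

[5] A.-I. Jerpelea and A. Ananthram. A deeper analysis of block-sparse featurizers. arXiv:2608.27515, 2026.

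[6] G. Reeves and M. Gastpar. Approximate sparsity pattern recovery: information-theoretic lower bounds. *IEEE Trans. Inf. Theory*, 2013.

[7] T. Fel et al. Structuring sparsity: block-sparse featurizers capture visual concept manifolds. arXiv:2606.25234, 2026.

[8] E. Theodosis et al. On the convergence of group-sparse autoencoders. arXiv:2102.07003, 2021.

[9] Y. Eldar, P. Kuppinger and H. Bölcskei. Block-sparse signals: uncertainty relations and efficient recovery. *IEEE Trans. Signal Process.*, 2010.

[10] M. Ivanitskiy, J. Jasper, E. King and D. Mixon. Towards a mathematical theory of superposition. arXiv:2608.27540, 2026.

[11] E. Vompa. High-probability guarantees for linear accessibility in feature superposition. arXiv:2609.09556, 2026.

[12] S. Chen et al. Taming polysemanticity in LLMs: provable feature recovery via sparse autoencoders. arXiv:2506.14002, 2025.

[13] W. Nelson, T. Karaletsos and F. Locatello. Toward identifiable sparse autoencoders. arXiv:2605.31245, 2026.

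[14] M. Cohen, S. Elder, C. Musco, C. Musco and M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. STOC, 2015.

[15] M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *J. ACM*, 2007.

[16] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.

[17] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.

[18] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

# Appendix

Appendix A discusses related work. Appendix B proves Theorem 1 (B.1), develops the tools for superposition (B.2–B.4), and proves Theorem 2 (B.5) and Proposition 1 (B.6).

## A Additional Related Work

**Block dictionaries.** The closest result is [1, Theorem 3]. We take from its proof the routed second moments and the use of duality between the nuclear and spectral norms. Fel et al. [7] introduce related block-sparse featurizers, which are examined experimentally in [5]. Theodosis et al. [8] analyze gradient descent for group-sparse autoencoders near the generating dictionary.

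**Known dictionaries.** Coherence conditions give support recovery when the dictionary is supplied [3, 9]. For scalar features, [10, 11] show that linear readouts of a known dictionary succeed at nearly linear sparsity. Lemma 6 below is a block statement of this kind. Most of the proof of Theorem 2 concerns the converse, that every good model is close to this readout.

**Learned vector dictionaries.** Chen et al. [12] prove recovery of one-dimensional features by a bias-adaptation algorithm. Nelson et al. [13] prove near-identifiability of TopK autoencoders, assuming small reconstruction error and an approximate restricted isometry property of the learned dictionaries. Theorem 2 treats subspaces and assumes only that the objective is nearly minimal.

**Techniques.** Lemma 8 combines a net with Gaussian concentration, in the spirit of cost-preserving random projections [14]. Lemma 9 adapts the decoupling and symmetrization argument of Rudelson and Vershynin for cut norms of random submatrices [15].

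## B Proofs of Theoretical Results

### B.1 A single feature

Let $\Theta(m)=\min\{1,\lambda/m\}$, with $\Theta(0)=1$. For $M\succeq0$ and $\Theta=\Theta(M)$,
$$
0\preceq\Theta\preceq I,\qquad\|M\Theta\|\le\lambda,\qquad\phi(M)=M(2\Theta-\Theta^2).\tag{2}
$$

**Lemma 1 (Cost of one block).** *For every $W$,*
$$
\|(I-W)M^{1/2}\|_F^2+2\lambda\|W\|_*=\operatorname{tr}\phi(M)+\|(I-\Theta-W)M^{1/2}\|_F^2+2\big(\lambda\|W\|_*-\operatorname{tr}(WM\Theta)\big).
$$
*The last two terms are nonnegative, and both vanish at $W=I-\Theta$.*

*Proof.* Expand the square on the right and use (2). Nonnegativity follows from $\operatorname{tr}(WM\Theta)\le\|W\|_*\|M\Theta\|$. Finally, $(I-\Theta)M\Theta=\lambda(I-\Theta)$. ∎

Rotfel'd's inequality [4] states that if $M=\sum_kM_k$ with $M_k\succeq0$, and $f$ is concave on $[0,\|M\|]$ with $f(0)=0$, then
$$
\operatorname{tr}f(M)\le\sum_k\operatorname{tr}f(M_k).\tag{3}
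$$
Indeed, put $Q=[M_1^{1/2}\ M_2^{1/2}\ \cdots]$. Then $Q^\top Q$ has the same nonzero spectrum as $M$ and has diagonal blocks $M_k$. Apply Jensen's inequality in a basis of eigenvectors of these blocks.

**Lemma 2 (Cost of splitting).** *Suppose the nonzero eigenvalues of $M=\sum_kM_k$ lie in $[m_0,m_1]$, where $m_0>\lambda$. With $c_0=(1-\lambda/m_0)^2\lambda^2/m_1^3$,*
$$
\sum_k\operatorname{tr}\phi(M_k)-\operatorname{tr}\phi(M)\ge c_0\sum_{k\ne l}\operatorname{tr}(M_kM_l).
$$

*Proof.* The function $\psi(m)=\phi(m)+c_0m^2$ is concave on $[m_0,m_1]$. Put $b=\lambda/m_0$. For $0<m<m_0$,
$$
\frac{\phi(m)}m-\frac{\phi(m_0)}{m_0}=(1-b)^2-(1-\lambda/m)_+^2\ge b(1-b)^2\Big(1-\frac m{m_0}\Big)\ge c_0(m_0-m).
$$
The first inequality is immediate for $m\le\lambda$. For $m>\lambda$, factor the difference of squares and use $\lambda/m-b\ge b(1-m/m_0)$.

Thus $\psi$ lies above its chord on $[0,m_0]$, and $\psi'(m_0)$ is at most the slope of that chord. Let $f$ equal the chord on $[0,m_0]$ and equal $\psi$ on $[m_0,m_1]$. Then $f$ is concave, $f\le\psi$, and $f=\psi$ on the spectrum of $M$. By (3), $\operatorname{tr}\psi(M)\le\sum_k\operatorname{tr}\psi(M_k)$, which is the claim. ∎

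**Proof of Theorem 1.** By Lemma 1 and (3),
$$
R\ge\sum_k\operatorname{tr}\phi(M_k)\ge\operatorname{tr}\phi(M).
$$
One block attains this bound, for any $\lambda>0$: its encoder is an orthonormal basis of $\mathcal V$, padded with zeros, and its map is $I-\Theta(M)$. For $\lambda<m_0$ this map equals $P_{\mathcal V}-\lambda M^+$.

At a minimizer, Lemma 2 gives $\operatorname{tr}(M_kM_l)=0$ for $k\ne l$, so the $M_k$ have orthogonal ranges. On the event $T=\{k\}$, the input lies in the range of $M_k$ almost surely. If $h$ is irreducible, only one such event can have positive probability.

The remainders in Lemma 1 must also vanish. For unselected blocks this gives $W_k=0$. For the selected block it gives $WP_{\mathcal V}=P_{\mathcal V}-\lambda M^+$ and $\|W\|_*=\operatorname{tr}(WP_{\mathcal V})$. In a singular value decomposition $W=\sum_j\sigma_ju_jv_j^\top$, the second equality forces $v_j^\top P_{\mathcal V}u_j=1$. Hence $v_j\in\mathcal V$ and $W=WP_{\mathcal V}$.

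If $h$ is reducible, the events $h\in\mathcal U$ and $h\in\mathcal U^\perp$ give $M=M_1+M_2$ with orthogonal ranges. Use orthonormal bases of these ranges as two encoders, with maps $I-\Theta(M_j)$. The gate follows the two events, and $R=\operatorname{tr}\phi(M_1)+\operatorname{tr}\phi(M_2)=\operatorname{tr}\phi(M)$. ∎

**Lemma 3 (Quantitative irreducibility).** *If $x$ is irreducible, $\kappa^{-1}\le\|x\|^2\le1$ and $\mathbb Exx^\top\succeq\kappa^{-1}I$, then $x$ is $\gamma$-irreducible for some $\gamma>0$.*

*Proof.* Let $M_f=\mathbb E[xx^\top f(x)]$. The left side in Definition 1 is $\operatorname{tr}(M_fM_{1-f})$. If $\mathbb Ef\le1/(2\kappa)$, then $M_{1-f}\succeq I/(2\kappa)$, so this trace is at least $\mathbb Ef/(2\kappa^2)$. The case $1-\mathbb Ef\le1/(2\kappa)$ is symmetric.

The functions with $1/(2\kappa)\le\mathbb Ef\le1-1/(2\kappa)$ form a weak-$*$ compact set on which the trace is continuous. At a zero, $M_f$ and $M_{1-f}$ would be nonzero with orthogonal ranges, and $x$ would be reducible. So the trace has a positive minimum on this set. ∎

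### B.2 Geometry and interference

From here through B.5, $C$ denotes a constant depending only on $\kappa,r,\theta$, and $\delta$ is sufficiently small in terms of them. Set
$$
\tau=\delta^{1/8},\qquad n_0=2/\tau^2,\qquad\omega(j)=j\log(eF/j).
$$
The function $\omega$ increases on $[1,F]$, and $\omega(2s)\le4s\ell$. The probabilities $p_i=\mathbb P(i\in S)$ satisfy
$$
\frac p{2\kappa}\le p_i\le\kappa p,\qquad\sum_ip_i\ge(1-\kappa p)s,\qquad\mathbb P(i,j\in S)\le\kappa^2p^2\quad(i\ne j).
$$
The matrix $\Sigma=\mathbb Ezz^\top$ is block diagonal with blocks $M_i$. Write $A=I-\lambda\Sigma^{-1}$. We will use $\|\Sigma\|\le\kappa p$, $\|z\|^2\le s$, $\theta s\le\lambda F\le s$, $\frac56I\preceq A\preceq I$, and
$$
R^\star=2\lambda\sum_id_i-\lambda^2\operatorname{tr}\Sigma^{-1}\le s.
$$
In case (b), write $V_i=G_i(G_i^\top G_i)^{-1/2}$, where $G=[G_1\cdots G_F]$ has i.i.d. $\mathcal N(0,1/d)$ entries.

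**Lemma 4 (Geometry).** *In case (a), and with probability at least $1-2e^{-\delta d}$ in case (b),*
$$
\mu\le C\sqrt\delta,\qquad\|V_J\|^2\le C\Big(1+\frac{\delta\,\omega(|J|)}{s\ell}\Big)\quad\text{for all }J\ne\emptyset.\tag{4}
$$
*In case (b), also $\max_i\|G_i-V_i\|\le C\sqrt\delta$ on this event.*

*Proof.* Case (a) is immediate. For $|J|=j$, the Gaussian singular value bound [16, Theorem II.13] states that
$$
\big|\|G_Ju\|-1\big|\le\sqrt{rj/d}+t\quad\text{for all unit }u,
$$
except with probability $2e^{-dt^2/2}$. Take $t^2=2\delta+4\omega(j)/d$. There are at most $e^{\omega(j)}$ sets of size $j$, and $\omega(j)\ge j$, so the failure probabilities sum to at most $2e^{-\delta d}$.

For $j\le2$ we obtain $\|G_J^\top G_J-I\|\le C\sqrt\delta$. This bounds $\mu$ and $\|G_i-V_i\|$, and gives $\|V_J\|\le2\|G_J\|$ for all $J$. Now use $1/d\le\delta/(s\ell)$. ∎

We work on this event. It gives $\|V_J\|\le C$ for $|J|\le2s$, and $\|V\|^2\le C/p$. Coherence gives $\|V_J^\top V_J-I\|\le|J|\mu$ for every $J$. In particular,
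$$
\|V_J^\top V_J-I\|\le C\delta^{1/4}\qquad(|J|\le n_0).\tag{5}
$$

**Lemma 5 (Interference on an arbitrary event).** *Let $\|w\|\le1$, $J\subseteq[F]$ and $Y=\sum_{i\in J}w^\top V_iz_i$. Then $\|Y\|_{L^4}\le C$. If $\|V_i^\top w\|\le\tau$ for all $i\in J$, then every event $\mathcal B$ satisfies*
$$
\mathbb E\big[(Y+w^\top\xi)^2\mathbf 1_{\mathcal B}\big]\le C\tau\,\big(p+\mathbb P(\mathcal B)\big).
$$

*Proof.* Relabel the features so that $a_i=\|V_i^\top w\|$ decreases. Let $d_0=s\ell/\delta$, and let $j_0\le F$ be the largest index with $\omega(j_0)\le d_0$. Applying (4) to initial segments gives
$$
\sum_{i\le j_0}a_i^2\le C,\qquad a_i^2\le\frac{C\log(eF/i)}{d_0}\quad(i>j_0).
$$
Split $Y=Y_1+Y_2$ according to whether $i\le j_0$. Given $S$, the summands are independent, centered and bounded by $a_i$. Hence
$$
\mathbb EY_1^4\le3\,\mathbb E\Big(\sum_{i\in S\cap J,\ i\le j_0}a_i^2\Big)^2\le Cp\Big(\max_{i\in J}a_i^2+p\Big).
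$$

Let $U$ be $a_{i_1}\mathbf 1\{i_1>j_0\}$ times an independent random sign. For a suitable constant $C_1$,
$$
\mathbb Ee^{d_0U^2/C_1}\le1+\frac\kappa F\sum_i(eF/i)^{1/2}\le C,
$$
so $\mathbb Ee^{tU}\le e^{Ct^2/d_0}$ for all real $t$. A centered variable bounded by $a$ has moment generating function at most $\cosh(ta)$. Therefore
$$
\mathbb Ee^{tY_2}\le\mathbb E\prod_{i\in S,\ i>j_0}\cosh(ta_i)\le(\mathbb Ee^{tU})^s\le e^{Ct^2\delta/\ell}.
$$
With $m=2\ell+2\ge4$, this gives $\|Y_2\|_{L^m}^2\le C\delta$, and the first claim follows.

The variable $Y_3=Y_2+w^\top\xi$ also has $\|Y_3\|_{L^m}^2\le C\delta$. Taking $t=e\|Y_3\|_{L^m}^2$,
$$
\mathbb E[Y_3^2\mathbf 1_{\mathcal B}]\le t\,\mathbb P(\mathcal B)+t^{-\ell}\,\mathbb E|Y_3|^m\le C\delta\big(\mathbb P(\mathcal B)+p\big).
$$
Finally, $\mathbb E[Y_1^2\mathbf 1_{\mathcal B}]\le\tau\mathbb P(\mathcal B)+\mathbb EY_1^4/\tau\le\tau\mathbb P(\mathcal B)+C\tau p$. ∎

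**Lemma 6 (One block per feature).** *If $K\ge F$, then $\inf R\le R^\star+C\delta^{1/16}s$.*

*Proof.* For $i\le F$, take $E_i=V_i^\top$ and $D_i=V_iA_i$, padded with zeros. Set the other blocks to zero. Let $\eta_i=V_i^\top h-z_i$, with $\eta_k=0$ for $k>F$. Apply Lemma 5 to each column of $V_i$, with $J=[F]\setminus\{i\}$ and $\mathcal B=\{i\in S\cup T\}$. Summing gives
$$
\mathbb E\sum_{i\in S\cup T}\|\eta_i\|^2\le C\tau s.
$$

Since $|T|\ge|S|$, each $j\in S\setminus T$ can be paired with a distinct $k\in T\setminus S$. The gate prefers $k$, so $\|z_j\|\le\|\eta_j\|+\|\eta_k\|$. Thus $u=(\mathbf 1\{i\in T\}V_i^\top h)_{i\le F}$ satisfies $\mathbb E\|u-z\|^2\le C\tau s$.

The vector $u-z$ has at most $2s$ nonzero blocks. The reconstruction $VAu$ therefore satisfies $\mathbb E\|VAu-VAz\|^2\le C\tau s$. Since $\mathbb E\|Vz-VAz\|^2+2\lambda\operatorname{tr}A=R^\star$, the claim follows from Cauchy–Schwarz and the noise bound. ∎

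### B.3 Comparison with orthogonal features

A *code* is a square integrable random vector $c=(c_k)$ with finitely many blocks $c_k\in\mathbb R^r$. For a random target $g$, define
$$
\Phi(g,c)=\min_D\ \mathbb E\|g-Dc\|^2+\lambda\|D\|_F^2,\qquad\varrho(c)=\sum_k\min\{\lambda,\mathbb E\|c_k\|^2\}.
$$
Note that $\varrho(c+c')\le2\varrho(c)+2\varrho(c')$. The truncation in $\varrho$ lets us discard a few blocks however large their values are.

**Lemma 7 (Ridge regression).** *On any probability space:*

1. *The minimizer satisfies $\|D\|^2\le\|\mathbb Egg^\top\|/(4\lambda)$ and $\lambda\|D\|_F^2\le\mathbb E\|g\|^2$.*
2. *There is a matrix $0\preceq B\preceq\mathbb Egg^\top$ such that $\Phi(Lg,c)=\operatorname{tr}(LBL^\top)$ for every matrix $L$. Also, $\sqrt{\Phi(g,c)}$ is $1$-Lipschitz in $g\in L^2$.*
3. $|\Phi(g,c)-\Phi(g,c')|\le C\|\mathbb Egg^\top\|_F\sqrt{\varrho(c-c')/\lambda}$.

*Proof.* Define operators on scalar $L^2$ by $\mathsf Gf=\mathbb E[gf]$, $\mathsf Cf=\mathbb E[cf]$ and $\mathsf R=\lambda(\lambda+\mathsf C^*\mathsf C)^{-1}$. Then $0\preceq\mathsf R\preceq I$, the minimizer is $\mathsf G\mathsf C^*(\lambda+\mathsf C\mathsf C^*)^{-1}$, and $\Phi(g,c)=\operatorname{tr}(\mathsf G\mathsf R\mathsf G^*)$. Items 1 and 2 follow, with $B=\mathsf G\mathsf R\mathsf G^*$.

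For item 3, define $\mathsf C',\mathsf R'$ from $c'$ and put $\Delta=\mathsf C'-\mathsf C$. Then
$$
\mathsf R-\mathsf R'=\lambda^{-1}\mathsf R(\mathsf C^*\Delta+\Delta^*\mathsf C')\mathsf R',\qquad\|\mathsf R\mathsf C^*\|,\ \|\mathsf C'\mathsf R'\|\le\sqrt\lambda/2 .
$$
Since also $\|\mathsf R-\mathsf R'\|\le1$, the Hilbert–Schmidt norm satisfies
$$
\|\mathsf R-\mathsf R'\|_{\rm HS}^2\le\min\big\{\mathbb E\|c-c'\|^2/\lambda,\ 2\operatorname{rank}\Delta\big\}.
$$
Pass from $c$ to $c'$ in two stages. First change the blocks with $\mathbb E\|c_k-c'_k\|^2>\lambda$, of which there are at most $\varrho(c-c')/\lambda$, and use the rank bound. Then change the rest and use the other bound. Conclude by Cauchy–Schwarz, since $\|\mathsf G^*\mathsf G\|_{\rm HS}=\|\mathbb Egg^\top\|_F$. ∎

Let $\bar V=V$ in case (a). In case (b), let $\bar V$ be the identity on $\mathbb R^{\sum_id_i}$, with column blocks $\bar V_i$. In both cases $\|\bar V\|^2\le\kappa$, and $\bar V$ satisfies (5). Call a code *admissible* if it has at most $2s$ nonzero blocks almost surely and $\sum_k\|c_k\|_{L^4}^2\le F/p$.

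**Lemma 8 (Uniform comparison).** *In case (a), and outside a further event of probability $4e^{-\delta d}$ in case (b), the following holds for both $\zeta=z$ and $\zeta=\lambda\Sigma^{-1}z$. For every admissible code $c$, every code $c^0$, and every event $\mathcal A$ on which $\|c^0\|^2\le\delta^{-1/4}s$,*
$$
\Phi(V\zeta,c)\ge\Phi(\bar V\zeta,c^0\mathbf 1_{\mathcal A})-C\Big(\sqrt{s\,\varrho(c-c^0)}+s\,\mathbb P(\mathcal A^c)+\delta^{1/4}s\Big).
$$

*Proof.* Both targets have $\|\zeta\|^2\le s$ and a block diagonal second moment of norm at most $\kappa p$. Dropping the loss outside $\mathcal A$ gives, on any probability space,
$$
\Phi(g,c^0)\ge\Phi(g\mathbf 1_{\mathcal A},c^0\mathbf 1_{\mathcal A})=\Phi(g,c^0\mathbf 1_{\mathcal A})-\mathbb E\big[\|g\|^2\mathbf 1_{\mathcal A^c}\big].\tag{6}
$$
In case (a), $g=V\zeta$ has $\|g\|^2\le\kappa s$ and $\|\mathbb Egg^\top\|_F^2\le Cps$. Lemma 7(3) and (6) prove the claim. Now consider case (b).

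*Quantization.* Modify $c$ in three stages.

- Delete the blocks that are nonzero with probability at most $p^8$. At most $2s/p^8$ blocks remain.
- Set the code to zero when its squared norm exceeds $Fp^{-5}=sp^{-6}$.
- Round to a net of precision $p\sqrt s$.

Each stage has mean squared error at most $p^2s$. For the first, this follows from Cauchy–Schwarz and admissibility. For the second, it follows from $\mathbb E\|c\|^4\le(F/p)^2$.

Padding with zero blocks and relabeling do not change $\Phi$. After these operations, the resulting code $c'$ takes values in a fixed set $\mathcal Q$, independent of $c$ and $V$, with
$$
|\mathcal Q|\le\binom{\lceil2s/p^8\rceil}{2s}(3p^{-4})^{2sr}\le e^{Cs\ell}.
$$
The second moment of $V\zeta$ has norm at most $C$ and trace at most $s$, so its squared Frobenius norm is at most $Cs$. Also, $\mathbb E\|(G-V)\zeta\|^2\le C\delta s$. Items 3 and 2 of Lemma 7 give
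$$
\Phi(V\zeta,c)\ge\Phi(G\zeta,c')-C\sqrt\delta\,s.\tag{7}
$$

*Passing to a sample.* Take $n=\lceil F/\sqrt\delta\rceil$ independent copies of $(\zeta,c',c^0,\mathbf 1_{\mathcal A})$. Hats denote empirical quantities, and $\hat\Sigma=\hat{\mathbb E}\zeta\zeta^\top$. Then
$$
\Phi(G\zeta,c')\ge\mathbb E\hat\Phi(G\zeta,c'),\qquad\mathbb E\|\hat\Sigma\|_F^2\le\kappa ps+s^2/n\le Cps.\tag{8}
$$
Fix the sampled targets. Each sequence of code values $q\in\mathcal Q^n$ determines, by Lemma 7(2), a matrix $0\preceq B_q\preceq\hat\Sigma$ that does not depend on $G$. The lower tail bound for Gaussian quadratic forms [17, Lemma 1] states that, for $B\succeq0$,
$$
\mathbb P_G\Big(\operatorname{tr}B-\operatorname{tr}(GBG^\top)>2\|B\|_F\sqrt{t/d}\Big)\le e^{-t}.
$$
Put
$$
Z=\max_{q\in\mathcal Q^n}\frac{\big(\operatorname{tr}B_q-\operatorname{tr}(GB_qG^\top)\big)_+}{\|\hat\Sigma\|_F},
$$
and choose $L_0=Cn\delta d\ge\max\{n\log|\mathcal Q|,2\delta d\}$. A union bound gives $\mathbb P_G(dZ^2/4>L_0+t)\le e^{-t}$, so $\mathbb E_Ge^{dZ^2/8}\le2e^{L_0/2}$.

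The law of the targets does not depend on $G$. By Fubini's theorem and the inequalities of Jensen and Markov, $\mathbb E_\zeta Z^2\le8L_0/d$ except on a set of $G$ of probability at most $2e^{-L_0/2}\le2e^{-\delta d}$. This set does not depend on the codes. Outside it, Cauchy–Schwarz gives
$$
\mathbb E\hat\Phi(G\zeta,c')\ge\mathbb E\hat\Phi(\zeta,c')-C\sqrt{ps\,n\delta}\ge\mathbb E\hat\Phi(\zeta,c')-C\delta^{1/4}s.\tag{9}
$$
Apply Lemma 7(3) on the sample. Since $\mathbb E\hat\varrho\le\varrho$ by concavity, (8) gives
$$
\mathbb E\hat\Phi(\zeta,c')\ge\mathbb E\hat\Phi(\zeta,c^0)-C\sqrt{s\,\varrho(c-c^0)}-Cps.\tag{10}
$$

*Returning to the population.* Let $g=\zeta\mathbf 1_{\mathcal A}$ and $b=c^0\mathbf 1_{\mathcal A}$. Let $D_0$ attain $\Phi(g,b)$, and put $v=g-D_0b$. Then $\mathbb Evb^\top=\lambda D_0$ and $\mathbb E\|v\|^2\le s$. We use, here and below, the inequality
$$
\|u\|^2\ge2\langle v,u\rangle-\|v\|^2.\tag{11}
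$$
Take $u=g-Db$ and minimize over $D$. Together with (6), this gives
$$
\hat\Phi(\zeta,c^0)\ge\hat\Phi(g,b)\ge2\hat{\mathbb E}\langle v,g\rangle-\hat{\mathbb E}\|v\|^2-\lambda^{-1}\|\hat{\mathbb E}vb^\top\|_F^2.
$$
The expectation of the right side is at least
$$
\Phi(g,b)-\frac{\mathbb E[\|v\|^2\|b\|^2]}{\lambda n}\ge\Phi(g,b)-C\delta^{1/4}s.
$$
Combine this with (7)–(10) and the equality in (6). ∎

### B.4 Interactions between active features

The next lemma allows the vectors involved to depend on the entire input, and hence on the routing.

**Lemma 9 (Cross terms).** *Let $L$ be a deterministic matrix with blocks $L_{ik}$, where block row $i$ has $d_i$ rows. Suppose $\|L\|\le C$ and $\|L\|_F^2\le CF$. Let $a_{kj}\ge0$ be deterministic, with $\sum_{k,j}a_{kj}^2\le CF$ and at most $n_0$ nonzero values for each $k$. For any random vectors with $\|y_i\|\le1$ and $\|b_{kj}\|\le a_{kj}$,*
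$$
\mathbb E\Big|\sum_{i,j\in S,\ i\ne j}\ \sum_ky_i^\top L_{ik}b_{kj}\Big|\le Cs\sqrt{pn_0}\le C\delta^{1/4}s.
$$

*Proof.* Attach each element of $S$ to the first draw that produced it. Divide the $s$ draws into classes $I_1,I_2$ by independent fair coins. An ordered pair $i\ne j$ falls in $I_1\times I_2$ with probability $1/4$. Up to a factor $4r$, it therefore suffices to bound, for fixed classes and fixed $l\le r$,
$$
\mathbb E\sup_{b:\ \|b_k\|\le\beta_k}\ \sum_{u\in I_1}|L^{(i_u,l)}b|,\qquad\beta_k=\sum_{u\in I_2}a_{ki_u}.
$$
Here $L^{(i,l)}$ is row $l$ of block row $i$, or zero if $l>d_i$.

Condition on the draws in $I_2$, and let $\sigma_u$ be independent random signs. Symmetrization and the contraction principle [18] bound the conditional expectation by
$$
\sup_b\ \kappa p\sum_i|L^{(i,l)}b|+2\,\mathbb E\sup_b\sum_{u\in I_1}\sigma_uL^{(i_u,l)}b
\ \le\ \kappa p\sqrt F\,\|L\|\,\|\beta\|+2\sqrt{\kappa p}\sum_k\beta_k\|L_{\cdot k}\|_F.
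$$
Write $a_k=(a_{kj})_j$. Then $\mathbb E\beta_k\le\kappa p\sqrt{n_0}\|a_k\|$ and $\mathbb E\beta_k^2\le(\kappa p+\kappa^2p^2n_0)\|a_k\|^2$. By Cauchy–Schwarz, the two terms have expectations at most $Cs\sqrt p$ and $Cs\sqrt{pn_0}$. ∎

### B.5 Proof of Theorem 2

Work on the events of Lemmas 4 and 8. Put $\varepsilon_1=\delta^{1/32}$ and $\varepsilon_2=\delta^{1/128}$. Lemma 6 gives $\inf R<R^\star+\varepsilon_1s$. Fix a model with $R\le R^\star+\varepsilon_1s$.

Keep its gate $T$ fixed as a random set. Using singular value decompositions, refactor $W_k=D_kE_k$ so that $\|D_k\|_F^2=\|E_k\|_F^2=\|W_k\|_*$. The new encoders need not produce $T$, since we will use only $|T|=s$. Let $c_k=\mathbf 1\{k\in T\}E_kh$. Removing the noise from the target changes the objective by at most $C\sqrt\delta s$, so
$$
R_0:=\mathbb E\|Vz-Dc\|^2+\lambda\|D\|_F^2+\lambda\|E\|_F^2\le R^\star+C\varepsilon_1s.\tag{12}
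$$
Hence $\|D\|_F^2=\|E\|_F^2\le CF$. Lemma 5 and the noise bound give $\|c_k\|_{L^4}\le C\|E_k\|_F$, so $c$ is admissible.

**Step 1: Localizing the encoders.** Let
$$
N_k=\{i:\|E_kV_i\|_F>\tau\|E_k\|_F\}.
$$
Coherence gives $|N_k|\tau^2\le1+|N_k|\mu$, so $|N_k|\le n_0$. Define
$$
T_i=\{k\in T:N_k\cap S=\{i\}\},\qquad c_k^0=\sum_i\mathbf 1\{k\in T_i\}E_kV_iz_i.
$$
The sets $T_i$ are disjoint, so $\sum_i|T_i|\le s$. For any $J\subseteq N_k$, conditioning on $S$ and using (5) gives
$$
\mathbb E\Big[\mathbf 1\{|N_k\cap S|\ge2\}\Big\|\sum_{i\in J}E_kV_iz_i\Big\|^2\Big]\le Cn_0p^2\|E_k\|_F^2\le C\tau p\|E_k\|_F^2.\tag{13}
$$
For $E_k\ne0$, apply Lemma 5 to the rows of $E_k/\|E_k\|_F$, with the features outside $N_k$ and the event $\{k\in T\}$. Together with (13), this gives
$$
\mathbb E\|c_k-c_k^0\|^2\le C\tau\big(p+\mathbb P(k\in T)\big)\|E_k\|_F^2.
$$
By $\min\{\lambda,u\}\le\sqrt{\lambda u}$ and Cauchy–Schwarz, any code $b$ and numbers $q_k\ge0$ satisfy
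$$
\mathbb E\|b_k\|^2\le C(\tau p+q_k)\|E_k\|_F^2\ \text{ for all }k
\quad\Longrightarrow\quad
\varrho(b)\le C\tau s+C\Big(s\sum_kq_k\Big)^{1/2}.\tag{14}
$$
Thus $\varrho(c-c^0)\le C\sqrt\tau s$. By (5), $\mathbb E\|c^0\|^2\le Cs$, so the event $\mathcal A=\{\|c^0\|^2\le\delta^{-1/4}s\}$ has $\mathbb P(\mathcal A^c)\le C\delta^{1/4}$. Since $\tau^{1/4}=\varepsilon_1$, Lemma 8 and (12) give
$$
\Phi(\bar Vz,c^0\mathbf 1_{\mathcal A})+\lambda\|E\|_F^2\le R^\star+C\varepsilon_1s.\tag{15}
$$

**Step 2: Separating the features.** Let $\bar D$ attain the ridge value in (15). By Lemma 7(1), $\|\bar D\|\le C$ and $\|\bar D\|_F^2\le CF$.

Let $T_i'=T_i$ on $\mathcal A$, and let $T'_i=\emptyset$ elsewhere. Partition the event $\{i\in S\}$ into cells indexed by $[K]\cup\{\circ,+\}$. Cell $k$ has $T_i'=\{k\}$, cell $\circ$ has $T_i'=\emptyset$, and cell $+$ has $|T_i'|\ge2$. For each cell $k$, let $p_{ik}$ be its probability and let $M_{ik}=\mathbb E[z_iz_i^\top\mathbf 1\{\text{cell }k\}]$. Define the test vector
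$$
y_i=\begin{cases}\Theta(M_{ik})z_i&\text{on cell }k\in[K],\\ z_i&\text{on cell }\circ,\\ 0&\text{otherwise}.\end{cases}
$$
By (11) with $v=\bar Vy$,
$$
\mathbb E\|\bar Vz-\bar Dc^0\mathbf 1_{\mathcal A}\|^2\ge\mathbb E\big[y^\top\bar V^\top\bar V(2z-y)\big]-2\,\mathbb E\big[y^\top\bar V^\top\bar Dc^0\mathbf 1_{\mathcal A}\big].
$$
Lemma 9 bounds the terms involving two different features by $C\delta^{1/4}s$. For the first expectation, use $L=\bar V^\top\bar V$ and $a_{kj}=3\cdot\mathbf 1\{k=j\}$. For the second, use $L=\bar V^\top\bar D$ and $a_{kj}=\|E_kV_j\|_F\mathbf 1\{j\in N_k\}$.

By (2), the remaining part of the first expectation is $\sum_i\Lambda_i$, where
$$
\Lambda_i=\operatorname{tr}M_{i\circ}+\sum_{k\in[K]}\operatorname{tr}\phi(M_{ik}).
$$
By (2), Cauchy–Schwarz and (5), the remaining part of the second is
$$
\sum_k\sum_{i\in N_k}\operatorname{tr}\big(\bar V_i^\top\bar D_kE_kV_iM_{ik}\Theta(M_{ik})\big)\le\lambda(1+C\delta^{1/4})\sum_k\|\bar D_k\|_F\|E_k\|_F.
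$$
Substituting in (15) yields
$$
\sum_i\big(\Lambda_i-\operatorname{tr}\phi(M_i)\big)+\lambda\sum_k\big(\|\bar D_k\|_F-\|E_k\|_F\big)^2\le C\varepsilon_1s.\tag{16}
$$

**Step 3: Most features keep one block.** Let $M_i'=\sum_{k\in[K]}M_{ik}$ and
$$
\Gamma_i=\sum_{k\in[K]}\operatorname{tr}\phi(M_{ik})-\operatorname{tr}\phi(M_i').
$$
By (3), $\Gamma_i\ge0$. Since $M_i'\preceq M_i$, corresponding ordered eigenvalues satisfy $m'\le m$. Concavity and (1) give
$$
\phi(m)-\phi(m')\le\frac{\phi(m)}m(m-m')\le\frac{m-m'}{3\kappa}.
$$
Summing over eigenvalues and using $\kappa^{-1}\le\|x_i\|^2\le1$, we obtain
$$
\Lambda_i-\operatorname{tr}\phi(M_i)\ge\Gamma_i+\frac{2p_{i\circ}-p_{i+}}{3\kappa}.
$$
The gate budget gives $s\ge\sum_i(p_i-p_{i\circ}+p_{i+})$, so $\sum_ip_{i+}\le\sum_ip_{i\circ}+\kappa ps$. Hence (16) implies
$$
\sum_i(\Gamma_i+p_{i\circ}+p_{i+})+\lambda\sum_k\big(\|\bar D_k\|_F-\|E_k\|_F\big)^2\le C\varepsilon_1s.\tag{17}
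$$

Now let $k,l$ range over all cells. Apply irreducibility to $f_k(x)=\mathbb P(\text{cell }k\mid x_i=x,\ i\in S)$ and sum over $k$. This gives
$$
\sum_{k\ne l}\operatorname{tr}(M_{ik}M_{il})\ge\kappa^{-1}\sum_kp_{ik}(p_i-p_{ik})\ge\kappa^{-1}p_i\big(p_i-\max_kp_{ik}\big).
$$
Lemma 2 applies to $M_i$ with $c_0\ge1/(Cp)$. Its left side is at most $\Gamma_i+p_{i\circ}+p_{i+}$, because $\phi$ is increasing and $\phi(m)\le m$. Choose $k_i$ to maximize $p_{ik}$ over $k\in[K]$. The maximum over all cells is at most $p_{ik_i}+p_{i\circ}+p_{i+}$, so
$$
p_i-p_{ik_i}\le C(\Gamma_i+p_{i\circ}+p_{i+}).
$$
Summing and using (17),
$$
\sum_i\mathbb P(T_i=\{k_i\})\ge(1-C\varepsilon_1)s.\tag{18}
$$

**Step 4: Identifying the encoder.** Choose a constant $C_1\ge1$ that bounds every $\|\bar D_k\|_F$. Call a block *large* if $\|E_k\|_F>2C_1$. By (17), at most $C\varepsilon_1F$ blocks are large. Set $J_k=\emptyset$ for large blocks, and $J_k=\{i\in N_k:k_i=k\}$ for the others.

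Let $H$ have blocks $H_{ki}=\mathbf 1\{i\in J_k\}E_kV_i$, and write $H_k$ for block row $k$. The sets $J_k$ are disjoint, so (5) gives
$$
\|H\|\le C,\qquad\|H\|_F^2\le(1+C\delta^{1/4})\|E\|_F^2,\qquad\|HV^\top\|_F^2\le(1+C\delta^{1/4})\|H\|_F^2.\tag{19}
$$
Put
$$
q_k=\sum_i\mathbb P\big(i\in S,\ \mathbf 1\{k\in T_i\}\ne\mathbf 1\{k=k_i\}\big).
$$
Both $|S|$ and $\sum_i|T_i|$ are at most $s$, so (18) gives $\sum_kq_k\le C\varepsilon_1s$.

Consider a block that is not large. When $|N_k\cap S|\le1$, the difference $c_k^0-H_kz$ has norm at most $\|E_k\|_F$, and it vanishes unless an event counted in $q_k$ occurs. When $|N_k\cap S|\ge2$, we have $c_k^0=0$ and (13) applies. So (14) applies to these blocks. Each large block adds at most $\lambda$ to $\varrho$. Together with Step 1, this gives
$$
\varrho(c-Hz)\le C\sqrt{\varepsilon_1}\,s=C\varepsilon_2^2s.\tag{20}
$$

Let $X=\lambda\Sigma^{-1}+H^\top H$. The Woodbury identity gives $\Phi(\bar Vz,Hz)=\lambda\operatorname{tr}(\bar VX^{-1}\bar V^\top)$. The matrix $X$ is block diagonal along the sets $J_k$ and the unassigned features, and $\lambda X^{-1}\preceq\Sigma$. By (5),
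$$
\Phi(\bar Vz,Hz)\ge\lambda\operatorname{tr}X^{-1}-C\delta^{1/4}s.
$$
Since $\|Hz\|^2\le Cs$, Lemma 8 applies with $Hz$ in place of $c^0$ and the whole space in place of $\mathcal A$. Using $\operatorname{tr}X=\lambda\operatorname{tr}\Sigma^{-1}+\|H\|_F^2$, we obtain
$$
R_0\ge R^\star+\lambda\operatorname{tr}(X+X^{-1}-2I)+\lambda\big(\|E\|_F^2-\|H\|_F^2\big)-C\varepsilon_2s.
$$
With (19), this proves the lower bound on $\inf R$.

Moreover, $X-I=H^\top H-A$, $\|X\|\le C$, and $X+X^{-1}-2I=X^{-1}(X-I)^2$. Comparing with (12) gives the first estimate below, and also $\|E\|_F^2-\|H\|_F^2\le C\varepsilon_2F$. The second estimate then follows from $\langle E,HV^\top\rangle=\|H\|_F^2$ and (19):
$$
\|H^\top H-A\|_F^2\le C\varepsilon_2F,\qquad\|E-HV^\top\|_F^2\le C\varepsilon_2F.\tag{21}
$$

**Step 5: Identifying the decoder.** Let $\zeta=\lambda\Sigma^{-1}z$ and $b=c-Hz$. The code $b$ has at most $2s$ nonzero blocks and is admissible by Lemma 5. Compare it with the zero code in Lemma 8. By (20) and $\mathbb E\|\bar V\zeta\|^2=\mathbb E\|V\zeta\|^2$,
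$$
\Phi(V\zeta,b)\ge\mathbb E\|V\zeta\|^2-C\varepsilon_2s.
$$
Evaluating this ridge objective at the decoder $tD$ gives
$$
2t\,\mathbb E\langle V\zeta,Db\rangle\le t^2\big(\mathbb E\|Db\|^2+\lambda\|D\|_F^2\big)+C\varepsilon_2s.
$$
By (12), $\mathbb E\|Dc\|^2\le Cs$. Also $\mathbb E\|DHz\|^2\le\|\Sigma\|\,\|H\|^2\|D\|_F^2\le Cs$. Taking $t=\sqrt{\varepsilon_2}$ therefore gives $\mathbb E\langle V\zeta,Db\rangle\le C\sqrt{\varepsilon_2}s$.

Apply (11) to $R_0$ with $v=V\zeta$. We have $2\mathbb E\langle V\zeta,Vz\rangle-\mathbb E\|V\zeta\|^2=R^\star$ and $\mathbb E\langle V\zeta,DHz\rangle=\lambda\langle D,VH^\top\rangle$. Hence
$$
R_0\ge R^\star+\lambda\big(\|D\|_F^2+\|E\|_F^2-2\langle D,VH^\top\rangle\big)-C\sqrt{\varepsilon_2}s.
$$
By (12) and (19),
$$
\|D-VH^\top\|_F^2\le C\sqrt{\varepsilon_2}F.\tag{22}
$$

**Step 6: Conclusion.** By Cauchy–Schwarz, (21) and (22),
$$
\sum_k\|W_k-VH_k^\top H_kV^\top\|_*\le\|D-VH^\top\|_F\|E\|_F+\|VH^\top\|_F\|E-HV^\top\|_F\le C\varepsilon_2^{1/4}F.
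$$
The matrix $H^\top H-A$ is block diagonal and has size at most $rF$. By (5) and (21),
$$
\sum_k\Big\|VH_k^\top H_kV^\top-\sum_{i\in J_k}V_iA_iV_i^\top\Big\|_*\le2\|H^\top H-A\|_*\le C\sqrt{\varepsilon_2}F.
$$
Since $\varepsilon_2^{1/4}=\delta^{1/512}$, this proves item 2 for the present sets.

Each unassigned feature contributes at least $1/2$ to $\|H^\top H-A\|_F^2$, because $A\succeq\frac56I$. Suppose $m_k=\sum_{i\in J_k}d_i$ exceeds $r$. Since $H_k$ has rank at most $r$, the set $J_k$ contributes at least $(m_k-r)/2\ge|J_k|/(2r+2)$. Replace all such sets by the empty set. By (21), at most $C\varepsilon_2F$ features are now unassigned. This proves item 1, and it changes the sum in item 2 by at most $C\varepsilon_2F$.

The unassigned features contribute at most $C\varepsilon_2s$ to (18). For an assigned feature, $T_i=\{k_i\}$ implies $k_i\in T$ and $J_{k_i}\cap S=\{i\}$. Different features give different blocks, since the $T_i$ are disjoint. This proves item 3. ∎

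### B.6 Proof of Proposition 1

We may assume $\kappa rp<1$. The list $\mathcal L(h)=\bigcup_{k\in T(h)}J_k$ has at most $rs$ elements. Let $\pi_u=\mathbb P(i_u\in\mathcal L(h))$. Item 3 of Theorem 2 gives $\sum_u\pi_u\ge s/2$.

A draw independent of $h$ lies in $\mathcal L(h)$ with probability at most $\kappa rp$. The data processing inequality therefore bounds the mutual information by
$$
I(i_u;h)\ge\pi_u\log\frac1{\kappa rp}-\log2.
$$
The draws are independent and $\mathbb E\|Vz\|^2\le s$. The capacity bound for the Gaussian channel gives
$$
\sum_uI(i_u;h)\le I(i_1,\dots,i_s;h)\le I(Vz;h)\le\frac d2\log(1+1/\delta).
$$
Combining the two displays proves the claim. ∎
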